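\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\wt}{\operatorname{wt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{On the Cost of Conditional Decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A specification that is not conditionally decomposable is usually repaired by adding events to the coordinator alphabet, after which every occurrence of these events is disclosed to all components. We ask how many occurrences have to be disclosed if the choice may depend on the whole history, with unrestricted memory, and both the specification and its prefix closure must become conditionally decomposable. For a regular specification, one coordinator and any number of components, the least worst-case number of disclosures in runs of length $N$ is either bounded or linear in $N$. Deciding which is PSPACE-hard and can be done in triply exponential time. The least number of disclosures per event of the original coordinator alphabet, if finite, is a computable rational number and is attained with finite memory. The dichotomy and the algorithm extend to priced messages from given finite sets. In that extension, it is undecidable whether a given cost per event of the run, hidden events included, can be met.
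\end{abstract}

\begin{keyword}
Discrete-event system \sep coordination control \sep conditional decomposability \sep minimal communication.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Coordination control distributes a global specification among components that synchronize on the events of a coordinator. This requires the specification and its prefix closure to be conditionally decomposable~\cite{KMS15}. Komenda, Masopust and van Schuppen~\cite{KMS12} gave polynomial-time algorithms that test this property and that enforce it by enlarging the coordinator alphabet. They later showed that finding an enlargement of least cardinality is NP-hard~\cite{KMS15}. The same mechanism is used to introduce communication into decentralized control~\cite{KM15}.

The size of an alphabet says little about the traffic it causes. An event that is added because of one occurrence is afterwards shared every time it occurs. Masopust and Ricker~\cite{MR} therefore proposed to share only the problematic transitions of a generator. But a language has infinitely many generators, and a larger one permits finer choices. A component can then signal by staying silent, or can use one event to report on an earlier one. This raises a question that, to our knowledge, has not been asked: \emph{how many event occurrences must be shared to make a language conditionally decomposable, if every history-dependent choice is allowed?}

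We consider regular specifications and one coordinator whose events are seen by all $n\ge2$ components. We call a shared occurrence of a previously private event a disclosure, and prove the following.
\begin{itemize}
\item Either a finite generator achieves a bounded number of disclosures per run, or every solution, even one with infinite memory, needs $\Omega(N)$ disclosures in some runs of length at most $N$ (Corollary~\ref{cor:gap}).
\item The least worst-case number of disclosures per event of the original coordinator alphabet, if finite, is rational. It can be computed in triply exponential time, together with a finite generator that attains it (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}).
\item It is PSPACE-hard to decide whether a bounded number of disclosures suffices, even for two components and prefix-closed specifications (Theorem~\ref{thm:pspace}).
\end{itemize}
The dichotomy and the algorithm are proved in a more general model, in which each event has finitely many variants with given prices. In this general model, the rate must be measured against the events that the coordinator sees: meeting a given cost per event of the whole run is undecidable (Theorem~\ref{thm:undec}).

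Earlier work on minimal communication in discrete-event systems, such as~\cite{RLL03,WLL08}, looks for inclusion-minimal sets of transitions of a given generator. Cassez and Tripakis~\cite{CT08} optimize over history-dependent policies by means of mean-payoff games, but for a single observer. With several observers that have incomparable information, synthesis problems are typically undecidable~\cite{PR90,Tri04,Yin26}, and one might expect the same here. One might also expect logarithmic costs, which occur in the communication complexity of regular languages~\cite{TT05}.

Our game follows the common-information approach of Nayyar, Mahajan and Teneketzis~\cite{NMT13} and the knowledge construction of Berwanger, Kaiser and Puchala~\cite{BKP11}. Such constructions are infinite in general, and become finite under additional hypotheses such as recurring common knowledge of the state~\cite{BM17}. Our main observation is that conditional decomposability makes the construction finite with no additional hypothesis. Any two states of the specification are distinguished by a short word, and a short word offers only a bounded number of occasions to communicate. Hence, in every solution and at every moment, a bounded amount of information from each component determines the state. The counting behind this is the familiar fact that a matrix covered by few rectangles has few distinct rows, and our hardness proofs use fooling sets; see~\cite{KN97} for both.

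Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:game} reduces it to a finite game. Section~\ref{sec:opt} derives the optimal solutions, Section~\ref{sec:hard} proves the two negative results, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and definitions}\label{sec:prelim}

Our notation follows~\cite{KMS12}. A \emph{generator} $G=(Q,E,\delta,q_0,F)$ is a deterministic automaton with a partial transition function. It is finite unless stated otherwise. Its generated and marked languages are $L(G)$ and $L_m(G)$. We write $\overline K$ for the prefix closure of $K$ and $\parallel$ for parallel composition.

Let $E=E_1\cup\dots\cup E_n$, $n\ge2$, and let $E_k\subseteq E$ contain every event that belongs to two of the local alphabets $E_i$. The events of $E_i\setminus E_k$ are \emph{private} to component $i$. The projections onto $E_{i+k}=E_i\cup E_k$ and onto $E_k$ are denoted by $P_{i+k}$ and $P_k$. We call $P_{i+k}(z)$ the \emph{view} of component $i$, and say that $z$ is \emph{over} $w$ if $P_k(z)=w$.

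\begin{definition}[Conditional decomposability~\cite{KMS12}]
A language $K\subseteq E^*$ is \emph{conditionally decomposable} if $K=P_{1+k}(K)\parallel\dots\parallel P_{n+k}(K)$.
\end{definition}

We use two facts. First, every composition $M_1\parallel\dots\parallel M_n$ with $M_i\subseteq E_{i+k}^*$ is conditionally decomposable~\cite[Lemma~2]{KMS12}. Second, if the words $x_i\in E_{i+k}^*$, $i=1,\dots,n$, are over the same word, then they are the views of some $z\in E^*$. To obtain $z$, interleave the private events in any way between successive coordinator events.

\begin{definition}[Splitting]
A \emph{splitting} of $E$ consists of a finite alphabet $\Sigma$, a surjection $\pi:\Sigma\to E$, a set $\Sigma_k$ with $\pi^{-1}(E_k)\subseteq\Sigma_k\subseteq\Sigma$, and a \emph{price} $p:\Sigma_k\to\mathbb N$. The letters of $\pi^{-1}(a)$ are the \emph{variants} of $a$. The letters of $\Sigma_k$ are \emph{public}, and the others are \emph{hidden}.
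\end{definition}

We extend $\pi$ to words letter by letter. The price $p(z')$ of $z'\in\Sigma^*$ is the sum of the prices of its public letters. For words and languages over $\Sigma$, projections and conditional decomposability refer to the alphabets $\Sigma_i=\pi^{-1}(E_i)$ and $\Sigma_k$. Every hidden letter belongs to exactly one $\Sigma_i$. A public letter, like any coordinator event, is executed jointly by all components.

\begin{definition}[Relabelling]
A \emph{relabelling} of a nonempty language $K\subseteq E^*$ is a map $h:\overline K\to\Sigma^*$ such that $h(\eps)=\eps$ and, for each $za\in\overline K$ with $a\in E$, $h(za)=h(z)g$ for a variant $g$ of $a$. It is \emph{valid} if $h(K)$ and $h(\overline K)$ are conditionally decomposable, and \emph{finite-state} if $h(K)$ is regular. Its cost is
\[
\cost_h(N)=\max\{p(h(z))\mid z\in\overline K,\ |z|\le N\}.
\]
\end{definition}

Note that $h(\overline K)=\overline{h(K)}$ and that $\pi$ is the inverse of $h$. Thus a relabelling neither removes any behavior nor commits to future behavior. The finite-state relabellings are those obtained by renaming the transitions of some finite generator for $K$.

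Our main instance is the \emph{disclosure splitting}. Here each private event $a$ has a hidden variant $a$ and a public variant $\hat a$ of price one, and each event of $E_k$ has a single variant, of price zero. A relabelling for this splitting is a \emph{disclosure policy}. The policy that discloses everything is valid, and an extension of $E_k$ in the sense of~\cite{KMS12} is a policy that ignores the history. Other splittings can forbid the disclosure of certain events, or attach messages from a finite set to coordinator events.

\begin{example}\label{ex:run}
Let $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$, $E_k=\{c,f\}$, $E_1=A\cup\{s\}\cup E_k$ and $E_2=B\cup E_k$. Let $K$ be the prefix closure of
\[
\bigcup_{i,j}A^*a_i\,c\,B^*b_j\,c\,s\ \cup\ \bigcup_i A^*a_i\,c\,B^*b_i\,c\,s\,f .
\]
Thus $f$ may occur only if the last choices of the two components agree. Consider the policy that discloses $s$ if $i=1$ and discloses nothing else. It is valid, because
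\[
h(K)=\overline{A^*a_1cc\hat sf\cup A^*a_2ccsf}\ \parallel\ \overline{cB^*b_1c\hat sf\cup cB^*b_2c\{f,\hat s\}}\,.
\]
It makes at most one disclosure per run. We shall see in Example~\ref{ex:minimal} that every valid renaming of the minimal generator has linear cost, and hence so does every sufficient extension of $E_k$.
\hfill$\diamond$
\end{example}

\section{A finite game for conditional decomposability}\label{sec:game}

Fix a splitting with at most $m$ variants per event and a nonempty regular language $K$. Let $G=(Q,E,\delta,q_0,F)$ be the minimal trim generator for $K$, and let $r=|Q|$.

Choose a set $Y\subseteq E^*$ of \emph{tests} such that $\eps\in Y$ and, for any two states, some test is accepted from exactly one of them. Any two states are distinguished by a word of length at most $r$, and each added test can be chosen to split a class of states not yet distinguished. We may therefore assume that $Y$ has at most $r$ words, each of length at most $r$.

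A \emph{signature} is a subset of $\pi^{-1}(Y)$. The number $\beta$ of signatures is at most $2^{rm^r}$. For a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of signatures, let $\Delta(\sigma)$ be the state $q$ with
\[
\{y\in Y\mid\delta(q,y)\in F\}=\pi(\sigma_1\cap\dots\cap\sigma_n),
\]
if there is one. Such a state is unique. Whenever $\Delta(\sigma)$ is defined,
\begin{equation}\label{eq:mark}
\Delta(\sigma)\in F\quad\text{if and only if}\quad\eps\in\sigma_i\text{ for all }i .
\end{equation}

Given a valid relabelling $h$, define the signature of a view $x\in P_{i+k}(h(\overline K))$ by
\[
\sig_i(x)=\{y'\in\pi^{-1}(Y)\mid x\,P_{i+k}(y')\in P_{i+k}(h(K))\}.
\]
The following lemma is the key step. Neither $\beta$ nor $\Delta$ depends on $h$.

\begin{lemma}\label{lem:sig}
If $h$ is valid and $z'\in h(\overline K)$ has the views $x_1,\dots,x_n$, then
\[
\delta(q_0,\pi(z'))=\Delta(\sig_1(x_1),\dots,\sig_n(x_n)).
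\]
\end{lemma}
\begin{proof}
Let $z=\pi(z')$ and $y\in Y$. If $zy\in K$, then $h(zy)=z'y'$ for some $y'\in\pi^{-1}(y)$. Conversely, $z'y'\in h(K)$ with $\pi(y')=y$ implies $zy\in K$. Since $h(K)$ is conditionally decomposable, $z'y'\in h(K)$ holds exactly when $y'\in\sig_i(x_i)$ for all $i$. Hence the tests accepted from $\delta(q_0,z)$ form the set $\pi(\bigcap_i\sig_i(x_i))$.
\qed\end{proof}

\begin{example}
In Example~\ref{ex:run}, consider the test $sf$ after the public word $cc$, before $s$ has occurred. The signature of component~1 contains the variant $\hat sf$ if $i=1$, and the variant $sf$ if $i=2$. The same holds for component~2 and $j$. The two signatures share a variant of the test exactly when $i=j$.
\hfill$\diamond$
\end{example}

We now define a game in which a designer decides what the components do with each signature, and an opponent chooses the next public letter.

A \emph{position} is a tuple $T=(S_1,\dots,S_n)$ of nonempty sets of signatures such that $\Delta$ is defined on all of $S_1\times\dots\times S_n$. The elements of this product are the \emph{cells} of $T$. The position is \emph{initial} if it has a cell $\sigma$ with $\Delta(\sigma)=q_0$. A \emph{move} at $T$ consists of the following data.
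\begin{enumerate}
\item A set $\Gamma\subseteq\Sigma_k$ and a successor position $T^g=(S_1^g,\dots,S_n^g)$ for each $g\in\Gamma$.
\item A partial map $\varphi_{i,g}:S_i\to S_i^g$ for each $i$ and each $g\in\Gamma$.
\item A partial map $\varphi_{i,g}:S_i\to S_i$ for each $i$ and each hidden $g\in\Sigma_i$.
\end{enumerate}
For a cell $\sigma$ and $g\in\Gamma$, let $\sigma\cdot g=(\varphi_{1,g}(\sigma_1),\dots,\varphi_{n,g}(\sigma_n))$. For a hidden $g\in\Sigma_i$, let $\sigma\cdot g$ be $\sigma$ with $\sigma_i$ replaced by $\varphi_{i,g}(\sigma_i)$. The tuple $\sigma\cdot g$ is undefined if a required value is undefined or if $g\in\Sigma_k\setminus\Gamma$. A move must satisfy the following condition for every cell $\sigma$ and every $a\in E$.
\begin{itemize}
\item[$(*)$] If $\delta(\Delta(\sigma),a)$ is undefined, then $\sigma\cdot g$ is undefined for all variants $g$ of $a$. Otherwise, $\sigma\cdot g$ is defined for exactly one variant $g$ of $a$, and $\Delta(\sigma\cdot g)=\delta(\Delta(\sigma),a)$.
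\end{itemize}

A \emph{strategy} of the designer is a nonempty prefix-closed set $W\subseteq\Sigma_k^*$ of \emph{plays}, together with a position $T(w)$ and a move at $T(w)$ for each $w\in W$. We require that $T(\eps)$ is initial, and that the move for $w$ has $\Gamma=\{g\mid wg\in W\}$ and $T^g=T(wg)$. The strategy is \emph{finite-state} if $W$ is generated by a finite generator whose state after $w$ determines the position and the move.

\begin{lemma}\label{lem:sound}
For every strategy with the set of plays $W$, there is a valid relabelling $h$ with $P_k(h(\overline K))\subseteq W$. If the strategy is finite-state, then $h$ is finite-state and can be computed from it.
\end{lemma}
\begin{proof}
Write $T(w)=(S_1(w),\dots,S_n(w))$, and fix a cell $\sigma^0$ of $T(\eps)$ with $\Delta(\sigma^0)=q_0$. Let $H_i$ be the following, possibly infinite, generator over $\Sigma_i\cup\Sigma_k$. Its states are the pairs $(w,\sigma_i)$ with $w\in W$ and $\sigma_i\in S_i(w)$, and its initial state is $(\eps,\sigma^0_i)$. A letter $g$ leads from $(w,\sigma_i)$ to $(wP_k(g),\varphi_{i,g}(\sigma_i))$ whenever the move for $w$ defines this value. A state $(w,\sigma_i)$ is marked if $\eps\in\sigma_i$.

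In a reachable state of $H=H_1\parallel\dots\parallel H_n$, all components hold the same word $w$. Such a state is thus a pair $(w,\sigma)$, where $\sigma$ is a cell of $T(w)$, and $g$ leads from it to $(wP_k(g),\sigma\cdot g)$. By $(*)$ and induction on $|z|$, the set $L(H)\cap\pi^{-1}(z)$ is empty if $z\notin\overline K$. If $z\in\overline K$, it consists of one word $h(z)$, which leads to a cell $\sigma$ with $\Delta(\sigma)=\delta(q_0,z)$.

So $h$ is a relabelling with $h(\overline K)=L(H)$, and $h(K)=L_m(H)$ by~\eqref{eq:mark}. Both languages are compositions of local languages, so $h$ is valid. For a finite-state strategy, replace $w$ in the states of $H_i$ by the state that the generator of the strategy reaches on $w$.
\qed\end{proof}

For the converse, we need more than an inclusion of public words. A policy might be cheap because its expensive public words occur only in very long runs. Choosing shortest representatives rules this out.

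\begin{lemma}\label{lem:complete}
For every valid relabelling $h$, there is a strategy such that each of its plays $w$ equals $P_k(h(z))$ for some $z\in\overline K$ with $|z|\le n\beta(|w|+1)$.
\end{lemma}
\begin{proof}
Let $L'=h(\overline K)$ and $L_i=P_{i+k}(L')$. For a public word $w$ and a signature $\sigma_i$, let $x_i(w,\sigma_i)$ be a shortest word of $L_i$ that is over $w$ and has the signature $\sigma_i$, if such a word exists.

Define a possibly infinite generator $H_i$ whose states are the pairs $(w,\sigma_i)$ for which this word exists. Its initial state is $(\eps,\sig_i(\eps))$. For $x=x_i(w,\sigma_i)$ and a letter $g$ with $xg\in L_i$, it has the transition
\[
(w,\sigma_i)\xrightarrow{\ g\ }(wP_k(g),\sig_i(xg)).
\]
Let $S_i(w)$ be the set of all $\sigma_i$ such that $(w,\sigma_i)$ is reachable in $H_i$. Let $W$ be the set of all $w$ for which every $S_i(w)$ is nonempty. Then $W$ is prefix-closed and contains $\eps$. For $w\in W$, put $T(w)=(S_1(w),\dots,S_n(w))$ and $\Gamma=\{g\mid wg\in W\}$, and take the maps $\varphi_{i,g}$ from the transitions of $H_i$.

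We check that this is a strategy. Let $w\in W$ and $\sigma\in S_1(w)\times\dots\times S_n(w)$. The words $x_i=x_i(w,\sigma_i)$ are all over $w$, so they are the views of a word $z'$. As $L'$ is conditionally decomposable, $z'\in L'$. By Lemma~\ref{lem:sig}, $\Delta(\sigma)=\delta(q_0,\pi(z'))$. Hence $T(w)$ is a position. It is initial for $w=\eps$, since the signatures of the empty views form a cell with the value $q_0$.

For any letter $g$, we have $z'g\in L'$ if and only if $x_iP_{i+k}(g)\in L_i$ for all $i$. This holds exactly when $\sigma\cdot g$ is defined; note that for a public $g$ it implies $wg\in W$. In that case, $\sigma\cdot g$ is the tuple of signatures of the views of $z'g$. Since $h$ is a relabelling, exactly one variant of $a$ extends $z'$ in $L'$ if $\pi(z')a\in\overline K$, and none does otherwise. Together with Lemma~\ref{lem:sig}, this gives $(*)$.

It remains to bound $|z'|$. By induction on paths, $|x_i(w,\sigma_i)|$ is at most the length of any path of $H_i$ from the initial state to $(w,\sigma_i)$. Indeed, the word $xg$ in the definition of a transition is a candidate for the representative of its target. A shortest such path repeats no state, and it visits only states whose first entry is a prefix of $w$. There are at most $\beta(|w|+1)$ of these. Thus $|z'|\le\sum_i|x_i|\le n\beta(|w|+1)$, and $z=\pi(z')$ is as required.
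\qed\end{proof}

\section{Optimal relabelling of the specification}\label{sec:opt}

We use the following facts about mean-payoff games. Two players move a token along the edges of a finite directed graph with integer weights and no dead ends. One minimizes, and the other maximizes, the long-run average weight. Every vertex has a rational value, and both players have positional strategies that are optimal from all vertices~\cite{EM79}. The values and such strategies can be computed in time polynomial in the size of the graph and the largest absolute weight~\cite{ZP96}.

In our game, a round consists of a move of the designer followed by the opponent's choice of a letter $g\in\Gamma$, and it has the weight $p(g)$. The opponent may also stop. We model this by a round of weight zero that leads to a sink, in which all further rounds have weight zero. Values are averages per round. The resulting procedure is Algorithm~\ref{alg}.

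\begin{algorithm}[ht]
\caption{Optimal relabelling.}\label{alg}
\begin{algorithmic}[1]
\State Make $G$ minimal and trim, and compute $Y$ and $\Delta$.
\State List all positions and all moves.
\State Repeatedly delete positions without a move and moves with a deleted successor.
\If{no initial position remains} \Return ``no valid relabelling'' \EndIf
\State Solve the mean-payoff game on the remaining positions.
\State Choose a remaining initial position $T_0$ of least value $\nu$.
\State \Return $\nu$ and the relabelling $h^*$ that Lemma~\ref{lem:sound} gives for the designer's optimal positional strategy from $T_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given a generator for a nonempty language $K$, the alphabets $E_1,\dots,E_n,E_k$ and a splitting, one can decide in triply exponential time whether $K$ has a valid relabelling. If it has one, then within the same time one can compute a rational number $\nu\ge0$, an integer $C\ge1$ and a valid finite-state relabelling $h^*$ with the following properties.
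\begin{enumerate}
\item $p(h^*(z))\le\nu\,|P_k(h^*(z))|+C$ for all $z\in\overline K$.
\item If $\nu>0$, then for every valid relabelling $h$, finite-state or not, and every $\ell\ge1$, there is $z\in\overline K$ such that
\[
|P_k(h(z))|=\ell,\qquad |z|\le C\ell,\qquad p(h(z))\ge\nu\ell-C .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Line~3 never deletes a position or a move that is used by a strategy. Conversely, if an initial position remains, then any choice of remaining moves defines a strategy. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, line~4 is therefore correct.

Let $V$ be the number of remaining positions, including the sink, and let $p_{\max}$ be the largest price. Put $C=\max\{Vp_{\max},2n\beta\}$. Any sequence of $\ell$ rounds decomposes into cycles and at most $V$ further rounds.

Under the designer's optimal positional strategy, every cycle reachable from $T_0$ has average weight at most $\nu$, since the opponent could repeat it forever. So a play of length $\ell$ has price at most $\nu\ell+Vp_{\max}$. Property~1 follows by Lemma~\ref{lem:sound}.

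Let $\nu>0$, and let $h$ be valid. Consider the strategy of Lemma~\ref{lem:complete}. It starts in a remaining initial position, whose value is at least $\nu$. Let the opponent respond with its optimal positional strategy. Then every reachable cycle has average weight at least $\nu$, and in particular the sink is never entered. After $\ell$ rounds we obtain a play $w$ of length $\ell$ with
\[
p(w)\ge\nu(\ell-V)\ge\nu\ell-C,
\]
where we used $\nu\le p_{\max}$. By Lemma~\ref{lem:complete}, $w=P_k(h(z))$ for some $z\in\overline K$ with $|z|\le n\beta(\ell+1)\le C\ell$. This is property~2.

There are at most $2^{n\beta}$ positions, and each has at most $(2^{n\beta}+1)^{|\Sigma|}(\beta+1)^{n\beta|\Sigma|}$ moves. Condition $(*)$ is checked on at most $\beta^n$ cells. Since $\beta\le2^{rm^r}$, the game has triply exponential size and can be built and solved in triply exponential time, even if prices are written in binary.
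\qed\end{proof}

\begin{corollary}\label{cor:gap}
Let $K$ be a nonempty regular language that has a valid relabelling. Then exactly one of the following holds, and one can decide which in triply exponential time.
\begin{enumerate}
\item Some valid finite-state relabelling has bounded cost.
\item There are constants $\gamma>0$ and $C'$ such that $\cost_h(N)\ge\gamma N-C'$ for all valid relabellings $h$ and all $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\nu=0$, then the cost of $h^*$ is at most $C$. If $\nu>0$, then property~2 with $\ell=\lfloor N/C\rfloor$ gives $\cost_h(N)\ge\nu\lfloor N/C\rfloor-C$; for $N<C$ this bound is trivial.
\qed\end{proof}

Since $\cost_h(N)\le p_{\max}N$, the cost in the second case is $\Theta(N)$. For disclosure policies, $\nu$ also determines the optimal rate with respect to the original coordinator events, which may represent the ticks of a clock.

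\begin{corollary}\label{cor:rate}
Consider the disclosure splitting and a nonempty regular language $K$. Call $\rho\ge0$ achievable if some valid policy makes at most $\rho t+O(1)$ disclosures in every run that contains $t$ events of $E_k$. If $\nu<1$, then the least achievable number is $\nu/(1-\nu)$, and the finite-state policy $h^*$ achieves it. Otherwise, no number is achievable.
\end{corollary}
\begin{proof}
A run with $d$ disclosures and $t$ events of $E_k$ has price $d$ and $\ell=d+t$ public letters. If $\nu<1$, then property~1 gives $d\le(\nu t+C)/(1-\nu)$ for $h^*$. Conversely, $d\le\rho t+O(1)$ implies $d\le\frac{\rho}{1+\rho}\ell+O(1)$. By property~2, $\nu\le\rho/(1+\rho)$. Hence $\nu<1$ and $\rho\ge\nu/(1-\nu)$.
\qed\end{proof}

\begin{example}
Let $K$ be the prefix closure of $\{a_1cb_1c,\,a_2cb_2c\}^*$, where $E_k=\{c\}$, the $a_i$ are private to component~1, and the $b_i$ to component~2. Disclosing exactly the occurrences of $a_1$ is valid, and costs at most one disclosure per block of four events. No valid policy can, after a complete block, leave both possible next blocks free of disclosures, because combining their views would permit $a_1cb_2$. So the least achievable rate is $1/2$, and $\nu=1/3$.
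\hfill$\diamond$
\end{example}

The game also handles hard constraints on the public channel, such as a limit on the number of disclosures between two ticks.

\begin{corollary}
Given a nonempty regular language $K$, a splitting and a prefix-closed regular language $\Theta\subseteq\Sigma_k^*$, it is decidable whether some valid relabelling satisfies $P_k(h(\overline K))\subseteq\Theta$. If one does, then a finite-state one does. In particular, if bounded cost is possible, then the least bound is computable.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, such a relabelling exists exactly when some strategy has all its plays in $\Theta$. This is a safety game on the product of our game with a generator for $\Theta$. It is solved as in line~3 of Algorithm~\ref{alg}, which yields a finite-state strategy. For the last claim, let $\Theta$ be the set of public words of price at most $b$, and try $b=0,1,\dots,C$.
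\qed\end{proof}

\section{Relationship to hard and undecidable problems}\label{sec:hard}

Whether cost zero suffices for the disclosure splitting is the question of conditional decomposability of $K$ and $\overline K$, which is decidable in polynomial time~\cite{KMS12}. We show that bounded cost is harder. Throughout this section, $n=2$ and $K$ is prefix-closed.

We begin with a locality property of valid policies. Suppose that $z',z''\in h(K)$ have the same view for component $i$, and that $z'a\in h(K)$ for a hidden letter $a\in\Sigma_i$. Then $z''a\in h(K)$, because each of its views is a view of $z'a$ or of $z''$. Thus, \emph{whether a private event is disclosed depends only on the view of its owner}.

\begin{lemma}\label{lem:exhaust}
Let $A\subseteq E_1\setminus E_k$ and $B\subseteq E_2\setminus E_k$ be nonempty, let $c\in E_k$, and assume $A^+cB^+\subseteq K$. If $h$ is a valid disclosure policy of bounded cost, then there are $u\in A^+$, $v\in B^+$ and words $u',v'$ such that
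\[
h(u\,a\,c\,v\,b)=u'\,a\,c\,v'\,b\qquad\text{for all }a\in A,\ b\in B .
\]
\end{lemma}
\begin{proof}
Choose $u\in A^+$ so that $u'=h(u)$ has the largest price. Then $h(ua)=u'a$ for all $a\in A$. The words $u'ac$ have the same view for component~2. By locality and induction on $|v|$, for each $v\in B^+$ we have $h(uacv)=u'acv'$, where $v'$ does not depend on $a$. Choose $v$ so that $v'$ has the largest price. Then no further $b\in B$ is disclosed.
\qed\end{proof}

\begin{example}\label{ex:minimal}
Consider the language of Example~\ref{ex:run}, and a valid policy $h$ obtained by renaming the transitions of its minimal generator. Suppose that $h$ has bounded cost, and take $u,v,u',v'$ from Lemma~\ref{lem:exhaust}. The words $ua_1cvb_1c$ and $ua_2cvb_2c$ lead to the same state, so $s$ receives the same variant $g$ after both. Then $h(K)$ contains $u'a_icv'b_ic\,gf$ for $i=1,2$. By conditional decomposability, it also contains $u'a_1cv'b_2c\,gf$, which is impossible. Hence the renamed generator has a reachable cycle of positive price, and the cost of $h$ is linear.
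\hfill$\diamond$
\end{example}

\begin{theorem}\label{thm:pspace}
It is PSPACE-hard to decide whether a prefix-closed language, given by a generator, has a valid disclosure policy of bounded cost, even for two components.
\end{theorem}
\begin{proof}
Deciding whether given deterministic automata $D_1,\dots,D_M$ over $\{0,1\}$ accept no common word is PSPACE-complete~\cite{Koz77}. We may assume that each $L_m(D_i)$ is nonempty and, by repeating an automaton, that $M=2^d+1$.

Let $A=\{a_1,\dots,a_M\}$, $B=\{b_1,\dots,b_M\}$, $E_k=\{0,1,c,f\}$, $E_1=A\cup\{s\}\cup E_k$ and $E_2=B\cup E_k$. Let $K$ consist of all prefixes of the words
\[
x\,a_i\,c\,y\,b_j\,c\,w\,c\,(sc)^d,\qquad x\in A^*,\ y\in B^*,\ w\in L_m(D_i),
\]
together with these words followed by $f$ when $i=j$. A generator for $K$ stores $i$, $j$, a state of $D_i$ and its place in this pattern, so it has polynomial size.

Suppose that no word is accepted by all the automata. For each $w$, at most $2^d$ indices $i$ satisfy $w\in L_m(D_i)$. Assign to them distinct codes $t_i(w)\in\{sc,\hat sc\}^d$, and note that distinct codes have distinct public projections. Let $h$ relabel $(sc)^d$ as $t_i(w)$ and disclose nothing else. Then $h(K)$ is the composition of its first projection with the following prefix-closed language of component~2. This language allows $c\,y\,b_j\,c\,w\,c$ for all $y$, $j$ and $w$, followed by the public projection of any code. It then allows $f$ exactly when $w\in L_m(D_j)$ and the code is $t_j(w)$. So $h$ is valid, and its cost is at most $d$.

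Suppose instead that all the automata accept $w$, and that $h$ is valid and has bounded cost. Take $u,v,u',v'$ from Lemma~\ref{lem:exhaust}, and put $z_{ij}=ua_icvb_jcwc(sc)^d$. By locality,
\[
h(z_{ij})=u'a_i\,c\,v'b_j\,c\,w\,c\,t_i
\]
for a code $t_i$ that does not depend on $j$. As $M>2^d$, there are $i\ne j$ with $t_i=t_j$. The word $h(z_{ij})f$ has the first view of $h(z_{ii})f\in h(K)$ and the second view of $h(z_{jj})f\in h(K)$. It therefore belongs to $h(K)$, although $z_{ij}f\notin K$. This is a contradiction.
\qed\end{proof}

\subsection{Cost per event of the run}

Theorem~\ref{thm:main} gives the exact cost per public letter, but only the order of growth of $\cost_h(N)$. For general splittings, this limitation cannot be avoided.

A \emph{blind energy game} consists of a finite set $V$ of states, an initial state $v_0$, a finite nonempty alphabet $\Lambda$, a set $D\subseteq V\times\Lambda\times V$ of transitions, and weights $\wt:D\to\mathbb Z$. Every state has an outgoing transition with every label. The game is \emph{winning} if there are an infinite word $\lambda_1\lambda_2\cdots$ and a number $\kappa$ such that every path from $v_0$ labelled by a prefix of this word has weight at least $-\kappa$. Degorre, Doyen, Gentilini, Raskin and Toru\'nczyk~\cite{DDGRT10} proved that it is undecidable whether a blind energy game is winning.

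\begin{theorem}\label{thm:undec}
Given a prefix-closed regular language for two components, a splitting with prices in $\{0,1\}$ and a rational number $\rho$, it is undecidable whether some valid relabelling satisfies $\cost_h(N)\le\rho N+O(1)$.
\end{theorem}
\begin{proof}
Take a blind energy game, and put $R=4+\max_{d\in D}|\wt(d)|$ and $\rho=1/R$. Add a state $\star\notin V$ with a single unlabelled loop $d_\star$ of weight zero. An \emph{option} is an element of $D\cup\{d_\star\}$ or a pair $(v,j)$ with $v\in V\cup\{\star\}$ and $j\in\{0,1\}$. The following sets of options are \emph{forbidden}:
\begin{itemize}
\item $\{d,d'\}$, for $d,d'\in D$ with different labels;
\item $\{(\star,0),(\star,1)\}$;
\item $\{(\star,j),(v,0),(v,1)\}$, for $v\in V$ and $j\in\{0,1\}$.
\end{itemize}

\emph{The language.} The private events of component~1 are two start events, a padding event $e$, and an event $a_o$ for each option $o$. Those of component~2 are events $b_o$, one for each option. The coordinator events are $\mu$, $\eta$, $f$, and two events $\tau_X,\xi_X$ for each forbidden set $X$.

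A run begins with a start event, which sets the current state to $v_0$ or to $\star$. It continues with \emph{stages}
\[
a_d\ e^{R-4+\wt(d)}\ \mu\ a_{(v,j)}\ \eta ,
\]
where $d$ leads from the current state to the new current state $v$, and $j\in\{0,1\}$. A stage has length $R+\wt(d)$. Immediately after $\mu$ or $\eta$, the run may instead end with a \emph{challenge} $\tau_X\,b_{o'}\,\xi_X$. Here $X$ is a forbidden set that contains the last option $o$ chosen by component~1, and $o'\in X$. The challenge may be followed by $f$ if $o'=o$. Let $K$ be the set of all prefixes of these runs. It is regular.

\emph{The splitting.} The event $\mu$ has the variants $\mu_\lambda$, $\lambda\in\Lambda$, the event $\eta$ has the variants $\eta_0$ and $\eta_1$, and $\xi_X$ has $|X|-1$ variants. Every other event has one variant, which is hidden if the event is private. The letter $\eta_1$ has price one, and all other prices are zero.

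Suppose that variants have been chosen for all occurrences of $\mu$ and $\eta$. For a public word $w$, let $O(w)$ be the set of last options of the relabelled words that are over $w$ and end with a variant of $\mu$ or $\eta$.

\emph{Claim. The choice extends to a valid relabelling if and only if no set $O(w)$ includes a forbidden set.}

Let $h$ be valid and $X\subseteq O(w)$ be forbidden. For each $o\in X$, take a relabelled word $z'_o$ that witnesses $o\in O(w)$. Then $z'_o\tau_Xb_og_of\in h(K)$ for a variant $g_o$ of $\xi_X$. There are $o\ne o'$ with $g_o=g_{o'}$. The second view of every $z'_o$ is $w$, so conditional decomposability gives $z'_o\tau_Xb_{o'}g_of\in h(K)$. This contradicts the definition of $K$.

Conversely, if no $O(w)$ includes a forbidden set, then for each $w$ and $X$ we can assign distinct variants of $\xi_X$ to the elements of $X\cap O(w)$. In a challenge, use the variant assigned to the last option of component~1. Then $h(K)$ is the composition of its first projection with the following prefix-closed language of component~2. Before a challenge, it allows all variants of $\mu$ and $\eta$ and all $\tau_X$. After $w\tau_X$, it allows one $b_{o'}$ with $o'\in X$ and then any variant of $\xi_X$. It then allows $f$ exactly when that variant is assigned to $o'$. This proves the claim.

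\emph{A winning game gives a cheap relabelling.} Let $\lambda_1\lambda_2\cdots$ and $\kappa$ witness that the game is winning. In stage $t$, relabel $\mu$ as $\mu_\lambda$ after a transition with the label $\lambda$, and as $\mu_{\lambda_t}$ after $d_\star$. Call a relabelled word \emph{on track} if its variants of $\mu$ spell a prefix of $\lambda_1\lambda_2\cdots$. After the option $(v,j)$, relabel $\eta$ as $\eta_j$ if the word is on track, and as $\eta_0$ otherwise.

After $\mu$, the set $O(w)$ contains no two transitions with different labels. After $\eta$ on track, all its elements have the same $j$. After $\eta$ off track, it contains no pair $(\star,j)$, because runs in $\star$ stay on track. By the claim, we obtain a valid relabelling $h$. The price of $h(z)$ is at most the number $t$ of complete stages of $z$ that end on track. These stages have total length at least $tR-\kappa$. Hence $p(h(z))\le(|z|+\kappa)/R$.

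\emph{A cheap relabelling gives a winning game.} Let $h$ be valid, with $p(h(z))\le|z|/R+C$ for all $z\in K$. We construct labels $\lambda_1,\lambda_2,\dots$ and public words $w_t$ of price $t$ with the following property. Over $w_t$, the language $h(K)$ contains a word of $t$ complete stages in $\star$ and, for every path from $v_0$ labelled $\lambda_1\cdots\lambda_t$, a word of $t$ complete stages along that path. For $t=0$, take $w_0=\eps$.

Given such words for $t$, extend them in all possible ways up to the next $\mu$. Every label occurs among these extensions, and by the claim different labels receive different variants of $\mu$. As there are only $|\Lambda|$ variants, labels and variants correspond bijectively. Let $\lambda_{t+1}$ be the label that corresponds to the variant received by the word in $\star$, and keep the extensions with this variant. They include one for every path labelled $\lambda_1\cdots\lambda_{t+1}$.

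Now complete the stage. By the claim, the two completions of the word in $\star$ receive different variants of $\eta$. So each variant of $\eta$ occurs with some option $(\star,j)$. By the third kind of forbidden set, the two completions of every other kept word receive different variants as well. For each word, choose the completion that receives $\eta_1$. The resulting words lie over a common public word $w_{t+1}$ of price $t+1$.

For a path of weight $\omega$ labelled $\lambda_1\cdots\lambda_t$, we have found a word of price $t$ and length $1+tR+\omega$. Therefore $t\le(1+tR+\omega)/R+C$, that is, $\omega\ge-RC-1$. The game is winning.
\qed\end{proof}

\section{Conclusion}\label{sec:concl}

For a regular specification and one coordinator, the sharing of individual event occurrences can be optimized over all history-dependent policies. The cost is either bounded or linear, and finite memory attains both a bounded cost and the least rate per coordinator event. The reason is that the state of the specification can always be tested within a few events, which bounds how much relevant information a component may keep to itself.

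Two questions remain open. The complexity of deciding bounded cost lies between PSPACE-hardness and triply exponential time, and we have not closed this gap. The proof of Theorem~\ref{thm:undec} uses events that cannot be disclosed and coordinator events that carry messages, so we do not know whether the optimal cost per event of the run is computable for the disclosure splitting. It would also be useful to extend the game to the hierarchies of coordinators suggested in~\cite{KMS12}, where no single public word is seen in full by all components.

\end{document}
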